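# Stationary mean-field chaos under strong speed-driven plasticity: an activity ceiling and half-integer synaptic times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen and Huang recently derived a stationary mean-field theory of random tanh networks with speed-driven plasticity. They found that chaos begins at gain $g=1$, whatever the plasticity strength $\lambda$ and synaptic time $\tau$. We prove that this picture fails at large $\lambda$, by studying the causal solutions of their equations with decaying correlations. First, for $g>1$ no such solution exists beyond an explicit value of $\lambda$. Second, for $\tau>1/2$ and gains below an explicit bound, such solutions can persist as $\lambda\to\infty$ only if $\tau$ is a half-integer. Third, at $\tau=3/2$ and $5/2$, the two values used by Wen and Huang, they exist for all large $\lambda$ and every $0<g\le1$, with positive mean-field Lyapunov exponent. The same holds at a suitable $\tau$ within $O(\lambda^{-2})$ of each larger half-integer. We do not claim that these solutions are attractors.

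*Introduction.*— A random recurrent network with fixed couplings becomes chaotic when its gain exceeds one [1]. Hebbian plasticity can move this transition and sustain chaos below unit gain, as shown by numerical solutions of dynamical mean-field theory (DMFT) and by simulations [2,3]. Wen and Huang [4] studied a rule driven by the speed of the postsynaptic neuron. They concluded that this rule leaves the transition at $g=1$, and that positive plasticity gives single neurons a preferred frequency. Their effective neuron is a linear filter, as in the resonant chaos of Muscinelli, Gerstner and Schwalger [5]. Here, however, the filter depends on the spectrum that it produces.

The evidence in Ref. [4] is the linear stability of the quiescent state together with numerics. We ask how far its conclusions extend in the plasticity strength. We prove an upper bound on the activity, which removes stationary chaos at $g>1$ once plasticity is strong enough. We then show that, for slow synapses and weak gain, the limit of infinite plasticity strength selects half-integer synaptic times. Finally, we construct states that realize these limits. All statements concern the stationary mean-field equations, and none contradicts the local stability analysis of Ref. [4].

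*Model.*— The network of Ref. [4] is

$$
\dot{\boldsymbol x}=-\boldsymbol x+(\boldsymbol J_0+\boldsymbol J_1)\phi(\boldsymbol x),\qquad
\tau\dot{\boldsymbol J}_1=-\boldsymbol J_1+\frac{\lambda}{N}\dot{\boldsymbol x}\,\phi(\boldsymbol x)^T .
$$

Here $\phi=\tanh$, and $\boldsymbol J_0$ has independent $\mathcal N(0,g^2/N)$ entries. We write $\tau$ for the $\tau_s$ of Ref. [4] and assume $g,\lambda,\tau>0$.

*Dynamical mean-field theory.*— In the stationary theory, a typical neuron is a centered Gaussian process $x(t)$. Let $C_x,C_\phi$ be the autocorrelations of $x$ and $\phi(x)$, with spectral measures $S_x,S_\phi$. Equation (8) of Ref. [4] is

$$
|\ell(i\omega)|^2S_x=g^2S_\phi,\qquad
\ell(z)=1+z-\frac{\lambda z}{\tau}\int_0^\infty e^{-(z+1/\tau)u}C_\phi(u)\,du. \tag{1}
$$

We call a nonzero solution a **chaotic state** if $C_x(t)\to0$ and the filter is *causal*, meaning that $\ell$ has no zero in $\operatorname{Re}z\ge0$. Causality must be imposed separately: Eq. (1) sees only $|\ell|$, while a zero in $\operatorname{Re}z>0$ is a growing mode of the effective neuron.

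As in Ref. [4], the maximum Lyapunov exponent $\Lambda_{\max}$ is half the largest root of

$$
E_0(\Lambda)=\inf\operatorname{spec}\left[\,|\ell(\Lambda/2+i\hat p)|^2-g^2C_{\phi'}(t)\right],\qquad \hat p=-i\partial_t. \tag{2}
$$

Our nonexistence results assume nothing about $\Lambda_{\max}$. For our examples we prove that it is positive.

Put $\Delta=C_x(0)$, $q=C_\phi(0)$ and $a=\langle\phi'\rangle=1-q$. We use the frequency $w=\tau\omega$ and write $\rho(t)=C_x(\tau t)/\Delta=\int e^{iwt}\mu(dw)$, where $\mu$ is an even probability measure. The Hermite expansion gives

$$
C_\phi(\tau t)=\sum_{n\ \mathrm{odd}}c_n\rho(t)^n,\qquad c_n=\frac{\Delta^n\langle\phi^{(n)}\rangle^2}{n!}.
$$

We have $c_3>0$, because $\Delta\langle\phi'''\rangle=\langle x\phi''\rangle<0$. As $\Delta\to0$,

$$
c_1=\Delta+O(\Delta^2),\qquad c_3=\tfrac23\Delta^3+O(\Delta^4),\qquad \sum_{n\ge5}c_n=O(\Delta^5). \tag{3}
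$$

Define

$$
\kappa=\lambda c_1,\qquad m=\kappa\mu,\qquad \nu=\lambda\sum_{n\ge3}c_n\mu^{*n},\qquad \Gamma=\tau ga,
$$

$$
P(w)=\int\frac{(m+\nu)(dv)}{1+i(w-v)},\qquad Q(w)=\int\frac{(m+\nu)(dv)}{[1+i(w-v)]^2}.
$$

The rescaled filter $L(w)=\tau\ell(iw/\tau)$ satisfies

$$
L=\tau+iw(1-P),\qquad L'=i(1-P)-wQ,
$$

and Eq. (1) becomes

$$
D\,m=\Gamma^2\nu,\qquad D=|L|^2-\Gamma^2. \tag{4}
$$

**Lemma 1.** *In a chaotic state, $D\ge0$ on $\mathbb R$, $ga\le1$, and $\int D\,d\mu=\Gamma^2(q/c_1-1)$. Moreover, $q\le\frac\pi2c_1$.*

*Proof.* Let $S=\operatorname{supp}\mu$. Equation (4) gives $D\ge0$ on $S$. Since $c_3>0$, it also gives $S+S+S\subset S$. As $S=-S$, the closure of $S+S$ is a subgroup of $\mathbb R$. It is not discrete, since $\rho$ would then be periodic. Hence it is $\mathbb R$, and so is $S$. The inequality $D(0)\ge0$ reads $ga\le1$. Integrating Eq. (4) gives the identity.

For the last claim, let $Y$ be the modulus of a standard Gaussian and $\varphi=\tanh(\sqrt\Delta Y)$, so that $\sqrt{c_1}=\langle Y\varphi\rangle$. The function $\varphi$ increases and $\varphi/Y$ decreases. Chebyshev's association inequality gives $\langle Y\rangle\langle\varphi\rangle\le\sqrt{c_1}$. Under the law weighted by $Y$, it gives $q\langle Y\rangle\le\sqrt{c_1}\langle\varphi\rangle$. Now use $\langle Y\rangle^2=2/\pi$. ∎

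Since $|L|\sim|w|$ at infinity, $\mu$ has a finite second moment.

We also need two sum rules, valid for any even $\mu$ with a finite first moment. Let $R_n=\int_0^\infty e^{-t}\rho^n\,dt$. From $P(w)=\lambda\sum c_n\int_0^\infty e^{-t-iwt}\rho^n\,dt$ we obtain

$$
\int\operatorname{Re}P\,d\mu=\lambda\sum c_nR_{n+1},\qquad
\int w\operatorname{Im}P\,d\mu=\lambda\sum c_n\int_0^\infty e^{-t}\rho^n\rho'\,dt.
$$

Since $\operatorname{Re}L=\tau+w\operatorname{Im}P$, integration by parts yields

$$
\int\operatorname{Re}L\,d\mu=\tau-\lambda\sum_n c_n\frac{1-R_{n+1}}{n+1}, \tag{5}
$$

$$
\int(2\operatorname{Re}L+1-\operatorname{Re}P)\,d\mu=2\tau+1-\kappa-\lambda\sum_{n\ge3}c_n\frac{2+(n-1)R_{n+1}}{n+1}. \tag{6}
$$

*Strong plasticity removes stationary chaos above unit gain.*— By Eq. (5), large activity forces slow correlations. Slow correlations in turn make the filter unstable.

**Theorem 1.** *Every chaotic state satisfies*

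$$
\lambda q<\kappa_*(\tau):=\frac\pi2\left[(1+\sqrt\tau)^2+4\tau\left(1+\sqrt{\pi/2}\right)\right].
$$

*If $g>1$ and $\lambda\ge\kappa_*(\tau)\,g/(g-1)$, there is no chaotic state.*

*Proof.* Lemma 1 gives $\int|L|^2d\mu\le\frac\pi2\tau^2$. All terms of the sum in Eq. (5) are nonnegative. Keeping only $n=1$ gives

$$
\kappa(1-R_2)\le2\tau\left(1+\sqrt{\pi/2}\right). \tag{7}
$$

For $y>0$, the inequality $\rho(2t)\ge2\rho(t)^2-1$ gives

$$
(1+y)P(-iy)\ge\kappa\int\frac{\mu(dv)}{1+4v^2}=\kappa\int_0^\infty e^{-t}\rho(2t)\,dt\ge\kappa(2R_2-1).
$$

Causality and $L(0)>0$ imply $L(-iy)=\tau+y[1-P(-iy)]>0$. Taking $y=\sqrt\tau$, we get $\kappa(2R_2-1)<(1+\sqrt\tau)^2$. Add twice Eq. (7) and use $\lambda q\le\frac\pi2\kappa$. For the last claim, note that $ga\le1$ means $q\ge1-1/g$. ∎

*Weak gain selects half-integer synaptic times.*— For $g<1$ the activity may be as small as $1/\lambda$, so Theorem 1 leaves room for solutions. They are nevertheless very rigid. Define

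$$
g_*(\tau)=\frac{\sqrt8}{3}\left(1-\frac1{2\tau}\right).
$$

**Theorem 2.** *Consider a sequence of chaotic states with $\lambda\to\infty$, $\tau\to\tau_0\in(1/2,\infty)$ and $g\to g_0<g_*(\tau_0)$. Then, for some integer $M\ge2$,*

$$
\tau_0=M-\tfrac12,\qquad \lambda q\to2M.
$$

*Along a subsequence there are frequencies $0<w_1<\dots<w_M$, with diverging gaps, such that an interval of any fixed radius about each $\pm w_j$ has $\mu$-mass tending to $1/(2M)$. They satisfy $\liminf w_1/\lambda^2>0$.*

*Proof.* We use concentration–compactness [6] and pass to subsequences freely. By Theorem 1 and Eq. (3), $\Delta=O(1/\lambda)$, $\nu(\mathbb R)=O(\lambda^{-2})$ and $q/c_1\to1$. We may assume $\kappa\to\kappa_0$. Lemma 1 gives $D\ge0$ and $\int D\,d\mu\to0$.

*(i) No mass remains at bounded frequency.* Suppose that $\mu$ has a nonzero vague limit. Then $P$ and $L$ converge locally uniformly, and in this step we use the same letters for their limits. Let $p\ge0$ be the smallest nonnegative point of the limiting support, so that $|L(p)|=\tau_0g_0$.

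A pair of frequencies $\pm v$ contributes to $P(p)$ a positive multiple of

$$
1+p^2+v^2+ip\,(v^2-1-p^2).
$$

Since $|v|\ge p$, we have $-\operatorname{Im}P(p)\le\eta\operatorname{Re}P(p)$, where $\eta=p/(1+2p^2)\le1/\sqrt8$. Using $p\operatorname{Re}P(p)=p-\operatorname{Im}L(p)$, we find

$$
\tau_0-\tfrac12<\tau_0-p\eta\le\operatorname{Re}L(p)-\eta\operatorname{Im}L(p)\le\frac3{\sqrt8}\,\tau_0g_0.
$$

This contradicts $g_0<g_*(\tau_0)$. Thus $\mu\to0$ vaguely. Since $|1-P|=|L-\tau|/|w|$, $P$ is bounded, and $L$ is bounded in $L^2(\mu)$,

$$
\int|1-P|\,d\mu\to0. \tag{8}
$$

*(ii) Each spectral line has unit $m$-mass.* Let $w$ be any sequence of real points with $P(w)\to1$. Let $\tilde m$ be a vague limit of $m(w+\cdot)$, and $\tilde P$ the corresponding limit of $P(w+\cdot)$. Then $\tilde P(0)=1$, so $\tilde m\ne0$.

By Eq. (8), $\tilde P=1$ on the support of $\tilde m$. This support is compact, because $\tilde P$ vanishes at infinity. At its leftmost point $v_0$,

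$$
0=\operatorname{Im}\tilde P(v_0)=\int\frac{v-v_0}{1+(v-v_0)^2}\,\tilde m(dv).
$$

So $\tilde m$ is a single atom, and $\tilde P(0)=1$ forces $\tilde m=\delta_0$.

By Eq. (8), such a sequence exists with $w\to\infty$. The pair $\pm w$ carries $m$-mass two. If a positive fraction of $\mu$ remains at diverging distance from the pairs already found, Eq. (8) supplies another pair. The process stops because $\kappa$ is bounded. Hence $\kappa_0=2M$ for an integer $M\ge1$. Writing $w_{-j}=-w_j$, we have uniformly

$$
P(w)=\sum_{0<|j|\le M}\frac1{1+i(w-w_j)}+o(1). \tag{9}
$$

*(iii) The number of lines fixes $\tau_0$.* We claim that $\int|\operatorname{Re}L|\,d\mu\to0$. Otherwise the $L^2(\mu)$ bound lets us choose $w\to\infty$ with $D(w)\to0$ and $|\operatorname{Re}L(w)|\ge c>0$. Then $P(w)\to1$, so step (ii) gives $Q(w)\to1$ and $L'(w)/w\to-1$. Since $L''=O(w)$ nearby,

$$
L\big(w+\operatorname{Re}L(w)/w\big)=i\operatorname{Im}L(w)+o(1).
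$$

At this point $D\le-c^2+o(1)$, contrary to Lemma 1. The claim and Eqs. (6) and (8) give $2\tau_0+1=\kappa_0=2M$.

*(iv) The frequencies are at least of order $\lambda^2$.* Let $I_j=[w_j-1,w_j+1]$. Outside these intervals, Eq. (9) gives $|L|\ge|w|/2-\tau$. On bounded sets, $L\to\tau_0+iw$. Since $g_0<1$, $D$ is bounded away from zero outside the intervals. By Eq. (4), the $m$-mass there is $O(\lambda^{-2})$.

Now integrate $\operatorname{Re}L/w=\tau/w+\operatorname{Im}P$ against $m$ over $I_1$. The left side is $o(1/w_1)$ by step (iii). The kernel of $\operatorname{Im}P$ is $\psi(v-w)$, with $\psi(x)=x/(1+x^2)$. Its contributions are as follows:

- $I_1$ contributes zero, by antisymmetry.
- $I_{-1}$ contributes $-(1+o(1))/(2w_1)$.
- Each higher pair contributes a nonnegative amount, since $\psi(v-w)\ge\psi(v+w)$ when $v-w\ge1$.
- The rest of $m+\nu$ contributes $O(\lambda^{-2})$.

Therefore $(\tau_0-\frac12+o(1))/w_1\le C\lambda^{-2}$. ∎

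*Resonant lines sustain chaos below unit gain.*— The half-integer condition balances gain and loss only on average over the lines. The lowest line still has a deficit. The cubic term of $\tanh$ has relative size $\lambda^{-2}$, but its effect on $L$ is multiplied by $w$. At frequencies of order $\lambda^2$, it can supply that deficit through four-wave resonances.

**Theorem 3.** *For each integer $M\ge2$ there are constants $\lambda_M,C_M$ with the following property. For every $\lambda\ge\lambda_M$ and $0<g\le1$, a chaotic state with $\Lambda_{\max}>0$ exists at some $\tau$ satisfying*

$$
|\tau-(M-\tfrac12)|\le C_M\lambda^{-2}.
$$

*For $M=2$ and $M=3$, one can take $\tau=M-\frac12$ exactly. As $\lambda\to\infty$, these states have $\lambda q\to2M$, and their spectra concentrate at $\pm w_j$, where*

$$
w_j=(2^j-1)w_1+O(1),\qquad w_1\asymp\lambda^2,\qquad 1\le j\le M.
$$

The complete proof is in the Supplemental Material below.

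*Results.*— Theorems 1 and 3 reverse the usual range of existence at both synaptic times used in Ref. [4].

**Corollary.** *Let $\tau\in\{3/2,5/2\}$ and fix $g>0$. For all sufficiently large $\lambda$, a chaotic state exists if and only if $g\le1$.*

For example, at $(g,\tau)=(2,5/2)$ there is no chaotic state for $\lambda\ge92$. At the same $\tau$, one sufficiently large finite $\lambda$ supports chaotic states at every gain in $(0,1]$. These states have three preferred frequencies, asymptotically in the ratio $1:3:7$.

The examples also show that the bounds are close to optimal. Every half-integer limit allowed by Theorem 2 occurs, and its frequency scale $\lambda^2$ is attained. The examples have $\lambda q\to2\tau+1$, while $\kappa_*(\tau)<9(2\tau+1)$. At these synaptic times, the activity ceiling is therefore sharp within a factor of nine.

*Concluding remarks.*— Stationary chaos at $g>1$ cannot be continued to arbitrarily strong speed-driven plasticity. Nor does local stability of the quiescent state exclude stationary chaos at $g<1$.

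Several questions remain. We have not estimated $\lambda_M$, proved existence at exactly $\tau=M-\frac12$ for $M\ge4$, or extended Theorem 2 to $g_*\le g\le1$. Like Eq. (2), our stability statements keep the memory kernel fixed. The constructed states may well be unstable to collective changes of amplitude. What the network does beyond the bound of Theorem 1 is also open.

## Supplemental Material: proof of Theorem 3

Fix $M$ and put

$$
\tau_0=M-\tfrac12,\qquad \epsilon=\frac{2}{3\lambda^2},\qquad \gamma=g\epsilon^{3/2}.
$$

The lines will have width $\gamma$. All estimates refer to $\epsilon\to0$ and are uniform in $g\in(0,1]$. We first study limiting equations for the line positions and shapes. A fixed-point index argument then gives an exact solution of Eq. (4).

### S1. Line positions

Take parameters $\beta>0$, $s_1,\dots,s_{M-1}<0$ and $z_1,\dots,z_M,\xi\in\mathbb R$. Set

$$
\tau=\tau_0+\epsilon\xi,\qquad w_1=\beta/\epsilon,\qquad w_{j+1}=2w_j+w_1+s_j,\qquad w_{-j}=-w_j.
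$$

Then $w_j=k_jw_1+O(1)$, where $k_j=2^j-1$ for $j>0$ and $k_{-j}=-k_j$.

Call an ordered triple of signed indices *resonant with $j$* if $k_{l_1}+k_{l_2}+k_{l_3}=k_j$. Its detuning is $s=w_j-w_{l_1}-w_{l_2}-w_{l_3}$. Write $\sum^{(j)}$ for the sum over these triples.

A resonance is a vanishing sum of four signed $k$'s. If two are positive and two negative, uniqueness of binary expansions makes them cancel in pairs. These *trivial* resonances give $6M-3$ triples for each $j$, all with $s=0$.

Otherwise, taking absolute values of the indices, we need $2^{l_1}+2^{l_2}+2^{l_3}=2^l+2$. Reduction modulo 4 shows that one exponent on the left is 1, and the other two then equal $l-1$. The only nontrivial relations are therefore $k_{j+1}=2k_j+k_1$.

Put $n_1=1$ and $n_j=3$ for $j\ge2$. The $j$th relation gives $n_j$ triples for line $j+1$, with detuning $s_j$. It also gives $2n_j$ triples for line $j$ and $n_j$ for line 1, with detuning $-s_j$. For $j=1$ the last two counts add. With $F_j=n_j\beta s_j/(1+s_j^2)$ and $F_M=0$, we obtain

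$$
\beta\sum\nolimits^{(j)}\frac{s}{1+s^2}=F_{j-1}-2F_j\qquad(j\ge2), \tag{S1}
$$

$$
A:=2\sum_{j=1}^M\sum\nolimits^{(j)}\frac1{1+s^2}=12M^2-6M+\sum_{j=1}^{M-1}\frac{8n_j}{1+s_j^2}.
$$

Define $A_*=16M^4/(4M-1)$ and

$$
b_j=\tau_0-\sum_{0<|l|\le M,\ l\ne j}\frac{k_j}{k_j-k_l}=\sum_{1\le l\le M,\ l\ne j}\frac{k_l^2+k_j^2}{k_l^2-k_j^2}.
$$

Let $\Phi_0\in\mathbb R^{2M}$ have the components

$$
z_j-\tau_0g\quad(1\le j\le M),\qquad b_j-k_j(F_{j-1}-2F_j)\quad(2\le j\le M),
$$

$$
\Psi=2\xi+\frac{4M-1}{4M}(A-A_*)+\frac{2M-1}{M\beta}\sum_{j=1}^M\frac{z_j}{k_j}-\frac{4\tau_0g}{M}\sum_{j=1}^M\sum\nolimits^{(j)}\frac{s}{(1+s^2)^2}.
$$

Section S4 identifies $\Phi_0=0$ as the limit of the equations that balance the lines.

**Lemma 2.** *There is a compact box $\mathcal Y\subset\mathbb R^{2M}$, independent of $g$, that continuously parametrizes $(\beta,s,z,\xi)$ and on which $\Phi_0$ has Brouwer degree $\pm1$. On $\partial\mathcal Y$, $|\Phi_0|$ is bounded away from zero uniformly in $g\in[0,1]$. For $M=2,3$ we may take $\xi\equiv0$.*

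*Proof.* The middle $M-1$ equations have the unique solution

$$
F_j^*=2^{-j-1}\sum_{l>j}b_l(1+1/k_l).
$$

We check that $F_j^*<0$. By antisymmetry, $\sum_{l>j}b_l\le-(M-j)$. In the last expression for $b_l$, a term with index $l'>l$ is less than $1+2/(4^{l'-l}-1)$, and a term with $l'<l$ is less than $-1$. Hence $b_l\le M-l$ for $l\ge2$. Since $\sum_{l\ge2}1/k_l<2/3$, the sign follows.

Let each $z_j$ range over $[-1,M]$, and let $F$ range over a small cube about $F^*$. The first $2M-1$ components of $\Phi_0$ form an invertible affine function of $(z,F)$. It suffices to choose a last coordinate such that, where these components vanish, $\Psi$ has opposite signs at its two ends. The boundary estimate then follows by compactness.

For general $M$, fix $\beta$ large, determine $s_j\in(-1,0)$ from $F_j$, and use $\xi$ in a large interval.

For $M=2,3$, set $\xi=0$ and use $s_1$, determining $\beta$ from $F_1$. For $M=3$ we have $F_1^*=-271/420$ and $F_2^*=-299/840$. Since $0<F_2/(3F_1)<1$, the value of $F_2$ determines $s_2\in(-1,0)$.

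As $s_1\to0$ or $s_1\to-\infty$, we have $\beta\to\infty$ and, for $M=3$, $s_2\to0$. The last two terms of $\Psi$ are $O(1/\beta)$. The limits of $A$ are:

| $M$ | $s_1\to-\infty$ | $A_*$ | $s_1\to0$ |
|---|---|---|---|
| 2 | 36 | $256/7$ | 44 |
| 3 | 114 | $1296/11$ | 122 |

In both rows $A_*$ lies strictly between the limits. Thus $\Psi$ has opposite signs at the ends of a large compact subinterval of $(-\infty,0)$. ∎

### S2. Line shapes

Let $\Omega_j=(k_j\beta/\tau_0)^2$, which ranges over a compact subset of $(0,\infty)$. Put $\|f\|_*=\int[(1+|u|^{1/2})|f|+|f'|]\,du$. For probability densities $f_1,\dots,f_M$ of finite norm, numbers $d_j>0$ and $\theta\in[0,1]$, define

$$
h_j=\sum_{l=1}^M(6-3\delta_{jl})\,f_l*\check f_l,\qquad
G_j^\theta(u)=\frac{\theta\,(h_j*f_j)(u)+1-\theta}{d_j+\Omega_ju^2},
$$

where $\check f(u)=f(-u)$. The limiting shapes solve $f_j=G_j^1$. Lowering $\theta$ replaces the recurrent source by white noise.

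**Lemma 3.** *There are constants $0<d_-<d_+$ and $H$, independent of $\theta$ and of the point of $\mathcal Y$, such that every solution of $f_j=G_j^\theta$, $1\le j\le M$, satisfies $d_-<d_j<d_+$ and $\|f_j\|_*<H$.*

*Proof.* Integration gives $1\le6M/d_j+\pi/\sqrt{\Omega_jd_j}$, so $d_j$ is bounded above. Let $r_j(t)=\int e^{iut}f_j\,du$ and $V_j=\sum_l(6-3\delta_{jl})|r_l|^2$. For $t>0$,

$$
\Omega_jr_j''=(d_j-\theta V_j)r_j,\qquad |r_j|<1=r_j(0),\qquad r_j(\infty)=0. \tag{S2}
$$

Hence $r_j'$ is uniformly bounded and tends to zero. The constant $\operatorname{Im}(\bar r_jr_j')$ therefore vanishes, so $r_j$ is real.

*Positivity.* First, $f_j>0$ everywhere. This is clear for $\theta<1$. For $\theta=1$, $h_j$ is positive near zero, so the set $\{f_j>0\}$ is invariant under small shifts.

Schur's test, applied to $\theta h_j*f_j\le(d_j+\Omega_ju^2)f_j$, now shows that $-\Omega_j\partial_t^2+d_j-\theta V_j\ge0$ on $L^2(\mathbb R)$. If $r_j(t_0)=0$ for some $t_0>0$, then $r_j\mathbf 1_{t>t_0}\in H^1$ has zero energy for this operator. It would solve the differential equation on all of $\mathbb R$, and so vanish. This contradicts $r_j(0)=1$. Thus $r_j>0$.

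*Monotonicity.* We use moving planes [7]. For $T>0$, let $y_j(t)=r_j(T-t)-r_j(T+t)$. Call $T$ good if, for every $j$, $y_j'(0)>0$ and $y_j>0$ on $(0,T]$. The good set is open. It contains all large $T$, because $r_j$ is eventually strictly convex and decreases to zero.

At a positive limit point of the good set, all $y_j\ge0$, so $\Omega_jy_j''\le d_jy_j$. A double zero in $[0,T)$ would force $y_j\le0$ to its right, whereas $y_j(T)=1-r_j(2T)>0$. So the limit point is good. Hence every $T$ is good, and $r_j'<0$.

*Uniform bounds.* The condition $\int f_j=1$ reads

$$
\sqrt{\Omega_jd_j}=\theta\int_0^\infty e^{-t\sqrt{d_j/\Omega_j}}\,V_jr_j\,dt+\pi(1-\theta).
$$

Since $V_jr_j\ge3r_j^3$ and $r_j'$ is bounded, $d_j$ is bounded away from zero.

As in the mechanical analogy of Ref. [1], Eq. (S2) conserves an energy. It vanishes at infinity, so $\sum\Omega_jr_j'^2=\sum(d_j-\theta V_j/2)r_j^2$. Together with Eq. (S2), this gives

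$$
\sum d_jr_j^2=\sum\Omega_j(2r_j'^2-r_jr_j'').
$$

Integrating and using monotonicity,

$$
\sum d_j\int_0^\infty r_j^2\,dt\le3\sum\Omega_j\int_0^\infty r_j'^2\,dt\le3\sum\Omega_j\sup|r_j'|\le C.
$$

Thus $r_j(t)^2\le C/t$, and $V_j\le d_j/2$ after a fixed time. The maximum principle gives $r_j\le Ce^{-ct}$. Consequently $h_j*f_j$ and its derivative are uniformly bounded, and $|f_j|+|f_j'|\le C/(1+u^2)$. ∎

We enlarge $H$ so that it also exceeds the norms of all normalized Lorentzians $G_j^0/\int G_j^0$ with $d_j\in[d_-,d_+]$.

### S3. The fixed-point problem

Write $\|F\|_\gamma=\|F\|_1+\gamma\|F'\|_1$, so that $\|F*G\|_\gamma\le\|F\|_\gamma\|G\|_1$. We seek $m=m_0+\sum_{0<|j|\le M}m_j$, where $m_0\ge0$ is an even density, $m_{-j}=\check m_j$, and for $j>0$

$$
m_j(w)=\frac{\alpha_j}{\gamma}f_j\!\left(\frac{w-w_j}{\gamma}\right),\qquad
\alpha_j=1-\frac{z_j}{w_j}-\epsilon\sum\nolimits^{(j)}\frac1{1+s^2}.
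$$

The unknowns $(y,d,f,m_0)$ lie in the closed convex set in which each $f_j$ is a probability density and $m_0$ is even and nonnegative. Let $\mathcal U$ be its relatively open subset

$$
y\in\operatorname{int}\mathcal Y,\qquad d_-<d_j<d_+,\qquad \|f_j\|_*<H,\qquad \|m_0\|_\gamma<\epsilon^{1/4}.
$$

The estimates of this section are uniform on $\overline{\mathcal U}$.

We have $\kappa=\int m\to2M$. Since $c_1$ increases with $\Delta$, the equation $\lambda c_1(\Delta)=\kappa$ determines $\Delta$, and hence $\nu,L,\Gamma$. By Eq. (3),

$$
1-a\asymp\sqrt\epsilon,\qquad \nu=\epsilon'm^{*3}+\nu_5,\qquad \epsilon'/\epsilon\to1,\qquad \|\nu_5\|_\gamma=O(\epsilon^2). \tag{S3}
$$

The $f_j$ are uniformly tight. Hence Eq. (9) holds, with any fixed number of derivatives, uniformly on $\operatorname{Im}w\le1/2$.

Fix $\delta>0$ with $4\delta<|s_j|$ throughout $\mathcal Y$. Let $0\le\chi\le1$ be smooth and even, supported in $[-\delta,\delta]$, and equal to one on $[-\delta/2,\delta/2]$.

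*Near a line*, $L(w_j+x)/w_j\to-x/(1+ix)$ with all derivatives. Define $B_j$ by

$$
(\tau a)^2x^2B_j(x)=\epsilon^2\left[D(w_j+x)-D(w_j)-xD'(w_j)\right].
$$

Then $B_j\to\Omega_j/(1+x^2)$ in $C^2[-\delta,\delta]$.

*Away from the lines*, at distance at least $\delta/2$ from all of them,

$$
D(w)\ge c(\sqrt\epsilon+w^2). \tag{S4}
$$

For $|w|\ge w_1/2$ this follows from $|1-P|\ge c$. For $|w|\le w_1/2$, both $P$ and $P'$ are $o(1)$ and $P(0)$ is real. Hence $|L|^2\ge\tau^2+w^2/2$ there, while $\Gamma\le\tau a$. Since $|D'|\le C(1+w^2)$, Eq. (S4) also gives $\gamma|D'|\le CD$.

Define

$$
G_j(u)=\frac{\chi(\gamma u)\,\gamma\,\nu(w_j+\gamma u)}{\epsilon\alpha_j[d_j+B_j(\gamma u)u^2]},\qquad
G_0(w)=\Big[1-\sum_{0<|j|\le M}\chi(w-w_j)\Big]\frac{\Gamma^2\nu(w)}{D(w)}.
$$

We impose the *shape equations*

$$
f_j=G_j\quad(1\le j\le M),\qquad m_0=G_0, \tag{S5}
$$

and the *balance equations*

$$
\mathcal E_j:=L(w_j)-i\Gamma\sqrt{1+\epsilon d_j}\,\zeta_j=0,\qquad \zeta_j=-\frac{L'(w_j)}{|L'(w_j)|},\qquad 1\le j\le M. \tag{S6}
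$$

Equation (S6) gives $D(w_j)=\Gamma^2\epsilon d_j$ and $D'(w_j)=0$. Therefore

$$
D(w_j+\gamma u)=\Gamma^2\epsilon\,[d_j+B_j(\gamma u)u^2],
$$

and summing Eqs. (S5) and their mirror images gives exactly Eq. (4).

For fixed $\epsilon$, the maps $G_j$ and $G_0$ are continuous and compact. Indeed, every term of $\nu$ is a convolution of at least three $W^{1,1}$ densities, so $\nu$ is bounded in $W^{2,1}$. The multipliers are smooth and decay quadratically. The same reasoning shows that the maps $G_j^\theta$ have precompact range. Moreover,

$$
\|G_0\|_\gamma=O(\sqrt\epsilon),\qquad \|G_j-G_j^1\|_*\to0. \tag{S7}
$$

The first estimate follows from Eqs. (S3) and (S4). For the second, expand $\nu$:

- The trivial resonances give $G_j^1+o(1)$.
- Terms containing $m_0$ or $\nu_5$ are $O(\epsilon^{1/4})$.
- Every other term is a tight triple convolution, bounded in $W^{2,1}$ and translated by at least $c/\gamma$. It tends to zero in $L^1_{\rm loc}$, hence in $W^{1,1}_{\rm loc}$. The decay of the multiplier gives convergence in $\|\cdot\|_*$.

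### S4. Limit of the balance equations

Equations (S6) are equivalent to $\Phi=0$, where $\Phi$ has the components

$$
\operatorname{Im}\mathcal E_j\ \ (1\le j\le M),\qquad
\operatorname{Re}\mathcal E_j\ \ (2\le j\le M),\qquad
\frac4{\kappa\epsilon}\sum_{j=1}^M\alpha_j\operatorname{Re}\mathcal E_j.
$$

**Lemma 4.** *$\Phi-\Phi_0\to0$ uniformly on the points of $\overline{\mathcal U}$ that satisfy Eqs. (S5).*

*Proof.* At such a point, $m_j$ is supported within $\delta$ of $w_j$, and $\int u^2f_j\le C$.

*The remainder.* Write $\nu=\nu_a+\nu_b$, with $\nu_a=\epsilon'(m-m_0)^{*3}$. All $k_j$ are odd, so $\nu_a$ is supported in $|w|\ge w_1/2$. By Eqs. (S3) and (S4),

$$
\|\nu_b\|_\gamma\le C(\epsilon\|m_0\|_\gamma+\epsilon^2),\qquad
\|m_0\|_\gamma\le C\epsilon^3+C\epsilon^{-1/2}\|\nu_b\|_\gamma.
$$

Solving these inequalities, and using $|L|\le C(1+|w|)$ with Eq. (S4), gives

$$
\|\nu_b\|_\gamma=O(\epsilon^2),\qquad \|m_0\|_\gamma+\int|L|\,m_0=O(\epsilon^{3/2}). \tag{S8}
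$$

*The centers of the lines.* We claim that

$$
\int uf_j\,du=O(\epsilon). \tag{S9}
$$

By the choice of $\delta$, only trivial resonances in $\nu_a$ meet the window about $w_j$. With $\mathcal D(u)=d_j+B_j(\gamma u)u^2$, we can therefore write

$$
\mathcal Df_j=\tilde h*f_j+e,\qquad
\tilde h=\frac{\epsilon'}{\epsilon}\sum_l(6-3\delta_{jl})\alpha_l^2\,f_l*\check f_l.
$$

The error $e$ has two parts. The part from $\nu_b$ is $O(\epsilon)$ in $W^{1,1}$. The part removed by the cutoff is bounded, and has mass $O(\gamma^2)$ by the second-moment bound. Hence $\|e\|_2=O(\epsilon)$.

Pair the equation with the Hilbert transform $\mathcal Hf_j(u)=\mathrm{p.v.}\int f_j(v)\,dv/(u-v)$. This operator is bounded and antisymmetric on $L^2$, and commutes with convolution. Since $\tilde h$ is even, its term vanishes. Therefore

$$
O(\epsilon)=\frac12\iint\frac{\mathcal D(u)-\mathcal D(v)}{u-v}f_j(u)f_j(v)\,du\,dv=B_j(0)\int uf_j\,du+O(\gamma).
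$$

This proves Eq. (S9).

*The first $2M-1$ components.* Since $\gamma=o(\epsilon)$, Eqs. (S3) and (S8) give

$$
P(w_j)=\alpha_j-\frac{i\epsilon}{\beta}\sum_{0<|l|\le M,\ l\ne j}\frac1{k_j-k_l}+\epsilon\sum\nolimits^{(j)}\frac1{1+is}+o(\epsilon),
$$

$$
Q(w_j)=\alpha_j+\epsilon\sum\nolimits^{(j)}\frac1{(1+is)^2}+o(\epsilon).
$$

It follows that

$$
L(w_j)=b_j-k_j\beta\sum\nolimits^{(j)}\frac{s}{1+s^2}+iz_j+o(1). \tag{S10}
$$

Also $-L'(w_j)/w_j=Q(w_j)+O(\epsilon^2)$. Hence $\zeta_j\to1$ and

$$
\operatorname{Im}\zeta_j=-2\epsilon\sum\nolimits^{(j)}\frac{s}{(1+s^2)^2}+o(\epsilon). \tag{S11}
$$

Equations (S1) and (S10) prove the claim for these components.

*The last component.* We use the exact sum rule (6). Its ingredients are

$$
\kappa=2M-\epsilon A-\frac{2\epsilon}{\beta}\sum_{j=1}^M\frac{z_j}{k_j}+o(\epsilon),\qquad
\int(1-\operatorname{Re}P)\,d\mu=\frac{\epsilon}{M\beta}\sum_{j=1}^M\frac{z_j}{k_j}+o(\epsilon),
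$$

$$
\lambda c_3=8M^3\epsilon+o(\epsilon),\qquad
R_4=\int\frac{\mu^{*4}(dv)}{1+v^2}=\frac{A}{16M^4}+o(1).
$$

The terms with $n\ge5$ are $O(\epsilon^2)$. Substitution gives

$$
\frac2\epsilon\int\operatorname{Re}L\,d\mu=2\xi+\frac{4M-1}{4M}(A-A_*)+\frac{2M-1}{M\beta}\sum_{j=1}^M\frac{z_j}{k_j}+o(1).
$$

In each window, $L'$ and $L''$ are $O(1/\epsilon)$. Taylor's formula and Eqs. (S8) and (S9) therefore give

$$
\int\operatorname{Re}L\,d\mu=\frac2\kappa\sum_{j=1}^M\alpha_j\operatorname{Re}L(w_j)+O(\epsilon^{3/2}).
$$

Finally, $\operatorname{Re}\mathcal E_j=\operatorname{Re}L(w_j)+\Gamma\sqrt{1+\epsilon d_j}\operatorname{Im}\zeta_j$. With Eq. (S11), the last component of $\Phi$ is $\Psi+o(1)$. ∎

### S5. Existence

We use the fixed-point index of a compact map from the closure of a relatively open subset of a closed convex set into that convex set [8, Theorem 11.1]. The index is invariant under compact homotopies with no fixed point on the relative boundary. A nonzero index implies a fixed point. If the range lies in a finite-dimensional affine subspace of the convex set, the index is the Brouwer degree of the identity minus the map on that subspace.

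Consider the compact map on $\overline{\mathcal U}$

$$
(y,d_j,f_j,m_0)\longmapsto\left(y-\Phi,\ \ d_j+\int G_j-1,\ \ \frac{G_j}{\int G_j},\ \ G_0\right).
$$

The integrals $\int G_j$ are bounded away from zero, by tightness and Eq. (S7). A fixed point solves Eqs. (S5) and (S6). For small $\epsilon$, we deform the map in three stages.

1. Replace $\Phi$ linearly by $\Phi_0$. Fixed points still satisfy Eqs. (S5), so Lemmas 2 and 4 exclude $y\in\partial\mathcal Y$.
2. Replace $(G_j,G_0)$ linearly by $(G_j^1,0)$. Now $\Phi_0(y)=0$, which again excludes $y\in\partial\mathcal Y$.
3. Replace $G_j^1$ by $G_j^\theta$ and lower $\theta$ to zero. Lemmas 2 and 3 exclude all boundary fixed points.

It remains to check the other parts of the boundary in the first two stages. Equation (S7) excludes $\|m_0\|_\gamma=\epsilon^{1/4}$. Suppose there were fixed points with $d_j\in\{d_-,d_+\}$ or $\|f_j\|_*=H$ along a sequence $\epsilon\to0$. By Eq. (S7) and compactness, a subsequence would converge to a solution of $f_j=G_j^1$ on the same boundary. This contradicts Lemma 3.

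At the end of the third stage, the $f_j$ components of the map are normalized Lorentzians. Deform them linearly to fixed densities of norm less than $H$. The index is then the Brouwer degree of

$$
(y,d)\longmapsto\left(\Phi_0(y),\ \Big(1-\pi/\sqrt{\Omega_jd_j}\Big)_{j=1}^M\right).
$$

Each of the last $M$ components is negative at $d_j=d_-$ and positive at $d_j=d_+$, by Lemma 3 with $\theta=0$. By Lemma 2, the degree is $\pm1$.

Thus Eq. (4) has a solution with the stated line positions and synaptic time, and $\lambda q=\kappa+O(\epsilon)\to2M$. Its spectrum has a bounded, integrable density. Hence $\rho(t)\to0$ and $\rho\in L^2$.

### S6. Causality and the Lyapunov exponent

Causality means that $L$ has no zero in $\operatorname{Im}w\le0$. We apply Eq. (9) in this half-plane. For $|w|\le w_1/2$, we have $L=\tau+iw+o(|w|)\ne0$. For $|w|\ge w_1/2$ outside the discs $|w-w_j|\le1/2$, we have $|1-P|\ge c$, so again $L\ne0$.

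In the disc about $w_j>0$, $L(w_j+x)/w_j\to-x/(1+ix)$. By Rouché's theorem the disc contains exactly one zero $w_j+x_0$, and $x_0\to0$. Equation (S6) gives

$$
x_0=\frac{L(w_j)}{w_j}(1+o(1))=\frac{i\Gamma}{w_j}(1+o(1)),
$$

so $\operatorname{Im}x_0>0$. The symmetry $L(-\bar w)=\overline{L(w)}$ handles the negative lines. The solution is therefore a chaotic state.

Finally, $C_x\in H^1$, since its spectral density is bounded and has a finite second moment. Use it as a trial function in Eq. (2) at $\Lambda=0$. Equation (1) gives $|\ell(i\hat p)|^2C_x=g^2C_\phi$, and Price's theorem gives $(C_{\phi'}C_x)(\tau t)=\sum nc_n\rho(t)^n$. The quadratic form equals

$$
-g^2\tau\Delta\sum_{n\ge3,\ n\ \mathrm{odd}}(n-1)c_n\int_{\mathbb R}\rho^{n+1}\,dt<0.
$$

Thus $E_0(0)<0$. The function $E_0$ is continuous on $[0,\infty)$. It tends to $+\infty$, because $\ell(z)/z\to1$ as $\operatorname{Re}z\to\infty$. It therefore has a positive root, and $\Lambda_{\max}>0$. This completes the proof of Theorem 3. ∎
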